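\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nnz}{\operatorname{nnz}}

\title{Time-Space Optimality of Bilateral Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The power scheme of bilateral random projections (BRP) approximates an $m\times n$ matrix ($m\geq n$) at rank $r$ in the spectral norm with about $mnr$ operations. We ask whether any algorithm can do better, given random access to the entries and $S$ bits of working memory. Up to logarithmic factors, and for all $S\gtrsim n/\gamma^2+r^2$, we prove that $mn+mn^2r/(\gamma^4S)$ reads are necessary and sufficient to write down a well-conditioned basis whose error is within a factor $\gamma$ of optimal. The lower bound is unconditional, and it also covers smaller memory and sparse inputs. It shows that the operation count of BRP is optimal for $r\leq\sqrt n$ when only a few vectors can be stored. It also rules out input-sparsity time whenever the memory is polynomially smaller than the output, in contrast with the Frobenius norm.
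\end{abstract}

\section{Introduction}

\noindent Two families of randomized methods dominate low-rank approximation. Sketching \cite{CW13} finds a nearly optimal rank-$r$ approximation of $X\in\mathbb R^{m\times n}$ in the Frobenius norm in input-sparsity time, $O(\nnz(X))+(m+n)\,{\rm poly}(r)$. Power and Krylov iterations \cite{HMT,MM} control the spectral norm, but they use every nonzero entry about $r$ times. The bilateral random projections (BRP) of Zhou and Tao \cite{ZT} belong to the second family. They combine a right projection $Y_1$ and a left projection $Y_2=X^TA_2$ in the closed form
\begin{equation}\label{E:brp}
L=Y_1\left(A_2^TY_1\right)^{-1}Y_2^T,
\end{equation}
at a cost of order $mnr$ per step of the power scheme. Woodruff \cite{W14} asked whether the factor $r$ can be removed, so that the spectral norm too is handled in input-sparsity time.

This paper determines the cost of the problem for algorithms with bounded working memory. An algorithm may read entries in any adaptive order and compute with them in any way. It keeps $S$ bits, and it writes a basis of an approximation whose spectral error is within a factor $\gamma$ of optimal. For $m\geq n$ and $S\gtrsim n/\gamma^2+r^2$, the optimal number of reads is
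\begin{equation}\label{E:main}
T=\tilde\Theta\left(mn+\frac{mn^2r}{\gamma^4S}\right).
\end{equation}
The upper bound evaluates (\ref{E:brp}) in batches, after sampling columns and rows when $\gamma$ is large. The lower bound is the main result. It answers Woodruff's question in the negative for algorithms whose memory is polynomially smaller than their output.

To our knowledge, no superlinear lower bound was known for algorithms with random access to the entries. The bounds of \cite{SER,BN,Zhang} count matrix-vector products, and so do not constrain an algorithm that samples entries or multiplies by many structured vectors at once. Without a memory bound, entry queries give only the size of the input \cite{CGW}. Streaming bounds \cite{CW09,DH} prescribe the order of access. The time-space trade-offs of Abrahamson \cite{Abr} and of Beame, Kornerup and Whitmeyer \cite{BKW} allow random access, but they concern exact products, inverses and linear systems. Here the output is far from unique, and only its leading digits matter.

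Like those trade-offs, our proof cuts the computation into short stages, following Borodin and Cook \cite{BC}. The new step is the analysis of a single stage on a noisy low-rank matrix. Each column is a Gaussian vector whose covariance depends on the left factor, and a few of its entries say very little about that covariance. We turn this into a bound on high moments of likelihood ratios under adaptive reads. It follows that a stage cannot produce much more than $S$ entries of the basis, although it reads a sizeable part of $X$.

\section{BRP based low-rank approximation with bounded memory}

This section fixes the model and describes the two algorithms. Throughout, $X$ is an $m\times n$ integer matrix with $m\geq n>r$, entries at most $m^2$ in absolute value, and singular values $\lambda_1\geq\lambda_2\geq\cdots$. We put $\ell=\ln m$ and assume that $m$ exceeds an absolute constant. Tildes hide powers of $\ell$. The spectral norm is $\|\cdot\|$, the orthogonal projector onto the range of $Q$ is $\cP_Q$, and $[Y]_r$ is a best rank-$r$ approximation of $Y$.

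\subsection{Computational model}

For $\gamma\geq1$, a \emph{$\gamma$-basis} of $X$ is a matrix $Q$ with $m$ rows and at most $2r$ columns, whose singular values lie in $[1/2,2]$, such that
\begin{equation}\label{E:task}
\|X-\cP_QX\|\leq\gamma\max\{\lambda_{r+1},1\}.
\end{equation}
This relaxes the usual range finding problem \cite{HMT}, which asks for an orthonormal $Q$. The $1$ in (\ref{E:task}) is the rounding unit of the input.

An \emph{algorithm with memory $S$} is a branching program with at most $2^S$ states. In each state it does one of three things: it reads a specified entry of $X$ and moves to a state depending on the value, it writes a specified number to a specified position of $Q$ and moves on, or it halts. The output is write-only, and each position is written at most once. Unwritten positions are zero, and zero columns are discarded. The order of the writes may depend on $X$.

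A randomized algorithm is a distribution over such programs that succeeds with probability at least $2/3$ on each input. Its cost $T$ is the largest number of reads. A random access machine with $S$ bits of storage gives such a program, so lower bounds on $T$ are lower bounds on running time.

\subsection{Closed form in batches}\label{S:batch}

Let $A_1$ be a random $n\times r$ matrix. Take $Y_1=(XX^T)^qXA_1$, $A_2=Y_1$ and $Y_2=X^TA_2$. Then (\ref{E:brp}) equals $\cP_{Y_1}X$. This is the form of the power scheme analyzed in \cite{HMT}, and it does not need the matrix root taken in \cite{ZT}. The core $K=A_2^TY_1$ and a basis $Q$ are
\begin{equation}\label{E:core}
K=A_1^T(X^TX)^{2q+1}A_1,\qquad Q=X(X^TX)^qA_1M,
\end{equation}
where $M$ is a truncated inverse square root of $K$ (Lemma \ref{L:orth}). Both products can be evaluated from right to left, $b$ columns at a time. One pass over the rows of $X$ applies $X^TX$ to $b$ vectors. The last multiplication by $X$ is written directly to the output, so $Y_1$ is never stored.

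\subsection{Sampling modification}\label{S:sample}

For large $\gamma$, let $X'$ consist of about $n/\gamma^2+r$ reweighted columns of $X$, and let $X''$ consist of about as many reweighted rows of $X'$. We apply Section \ref{S:batch} to $X''^T$ and keep the resulting basis $Z$ in the implicit form (\ref{E:core}). We then write a basis of the range of $X'Z$, again in batches.

The ingredients are known. Sampling on both sides goes back to \cite{FKV}, and the probabilities are ridge leverage scores \cite{CMM}. Chenakkod and Derezi\'nski \cite{CD} analyze the power method on a sketch in the same way, without a bound on memory.

\section{Time-space bounds}

We state the lower bound for every density $d$. Dense matrices correspond to $d=n$.

\begin{theorem}\label{T:lower}
{\rm\textbf{(Lower bound)}} Let $\gamma\geq1$, $\gamma^4r\ell^{24}\leq d\leq n$ and $S\leq mr/\ell$. Suppose that a randomized algorithm with memory $S$ finds a $\gamma$-basis of every $X$ with at most $2d$ nonzero entries per row. Then
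\[
T\geq\frac{md\cdot nr}{\gamma^4\ell^{25}\left(S+r^2+nr/d\right)}.
\]
This holds even if the program may depend on the positions of the nonzero entries.
\end{theorem}

The proof is in Section \ref{S:p1}.

For $r=1$, $m=n=d$ and constant $\gamma$, the theorem gives $TS=\tilde\Omega(n^3)$ for an approximate leading singular vector. In the Frobenius norm, two passes and $\tilde O(r^2)$ bits give a constant-factor approximation: the first pass forms the Gram matrix of a sketch, and the second writes the basis \cite{CW09,CEMMP}. With polylogarithmic rank and memory, the two norms are therefore separated by a factor $\tilde\Omega(n)$.

\begin{theorem}\label{T:power}
{\rm\textbf{(Upper bound, power scheme)}} Fix $\epsilon>0$ and let $1\leq b\leq r$. With probability at least $0.99$, the method of Section \ref{S:batch} finds a $(1+\epsilon)$-basis with at most $r$ columns. On a random access machine it uses $O(\ell r/b)$ passes over $X$, $\tilde O(nb+r^2)$ bits of memory and $\tilde O((\nnz(X)+m)r+nr^2)$ time.
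\end{theorem}

The proof is in Section \ref{S:p2}.

The sampling modification saves a factor $\gamma^2$ in the cost of a pass, and another factor $\gamma^2$ in the length of the stored vectors. This accounts for the whole dependence on $\gamma$ in Theorem \ref{T:lower}.

\begin{theorem}\label{T:tight}
{\rm\textbf{(Optimal trade-off)}} There is an absolute constant $c$ with the following property. If $r\leq n/5$, $2\leq\gamma\leq m$ and $S\geq(n/\gamma^2+r^2)\ell^c$, then the least number of reads with which a randomized algorithm with memory $S$ finds a $\gamma$-basis of every $X$ is given by (\ref{E:main}).
\end{theorem}

The proof is in Section \ref{S:p3}.

The last result concerns actual running time on sparse or dense inputs.

\begin{theorem}\label{T:time}
{\rm\textbf{(Running time)}} Let $m=n$.
\begin{enumerate}
\item[(i)] Let $r=\lceil n^\rho\rceil$ for a fixed $0<\rho\leq1/2$, and let $r\ell^{25}\leq d\leq n$. With $n\ell^c$ bits of memory, for a large constant $c$, the optimal time to find a $2$-basis of a matrix with at most $2d$ nonzero entries per row is $\tilde\Theta(ndr)$. The power scheme attains it.
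\item[(ii)] Fix $a\geq1$ and $0<\epsilon\leq1$. No algorithm finds an $n^{o(1)}$-basis, for all $X$ and $r$, in time $(\nnz(X)+nr^a)n^{o(1)}$ with memory $(nr^{1-\epsilon}+r^a)n^{o(1)}$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{S:p4}.

\section{Proofs of the bounds}

\subsection{Proof of Theorem \ref{T:lower}}\label{S:p1}

We use two standard estimates.

\begin{proposition}[{\cite[Corollary 5.35]{Ver}}]\label{P:gauss}
Let $G$ be a $k\times r$ standard Gaussian matrix. Except with probability $2e^{-t^2/2}$, we have $\|G\|\leq\sqrt k+\sqrt r+t$ and, if $k\geq r$, $\lambda_r(G)\geq\sqrt k-\sqrt r-t$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 1.6]{Tropp}}]\label{P:bern}
Let $Z_i$ be independent centered matrices with at most $m$ rows and columns. Suppose that $\|Z_i\|\leq\kappa$, and that $\sum\E Z_iZ_i^T$ and $\sum\E Z_i^TZ_i$ have norm at most $\sigma^2$. Then
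\[
\PP\left\{\left\|\sum Z_i\right\|\geq t\right\}\leq2m\exp\left(-\frac{t^2/2}{\sigma^2+\kappa t/3}\right).
\]
\end{proposition}

\paragraph{The hard matrix.} Put
\[
p=\frac dn,\quad\delta=\frac{\gamma\ell}{\sqrt d},\quad\alpha=\ell^2,\quad N=\left\lfloor\frac1{\delta^2\ell^4}\right\rfloor,\quad D=\left\lfloor\frac{nd}{\gamma^4\ell^{24}}\right\rfloor.
\]
The hypotheses give $\delta^2r\leq\ell^{-22}$, $N+1\leq d$ and $D\geq n$. Let $U\in\mathbb R^{m\times r}$, $V\in\mathbb R^{n\times r}$ and $G\in\mathbb R^{m\times n}$ be standard Gaussian, and let $\Omega\in\{0,1\}^{m\times n}$ have entries of mean $p$, all independent. Define
\[
W=\Omega\circ\left(\delta UV^T+G\right),
\]
where $\circ$ is the entrywise product. Let $X_{ij}$ be the odd integer nearest to $mW_{ij}$ if $\Omega_{ij}=1$, and $0$ otherwise. The support of $X$ is then exactly $\Omega$.

Write $Z_J$ for the rows of $Z$ indexed by $J$. A matrix $Z$ with $r$ columns is \emph{spread} if
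\[
\|Z_J\|^2\leq21(|J|+r)\ell\quad\text{for every set $J$ of rows.}
\]
The spread $m\times r$ matrices form a closed, convex, symmetric set $\cK$.

\begin{lemma}\label{L:good}
The following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $U$ and $V$ are spread, and the singular values of $U/\sqrt m$ and $V/\sqrt n$ lie in $[1/2,2]$.
\item[(b)] Each row of $\Omega$ has at most $2d$ ones, and all nonnegative vectors $a,t$ satisfy
\[
a^T\Omega t\leq6\left(p\|a\|_1\|t\|_1+\ell\|a\|_1\|t\|_\infty+\ell\|a\|_\infty\|t\|_1\right).
\]
\item[(c)] $|X_{ij}|\leq m^2$ for all $i,j$, and $\|X/m-p\delta UV^T\|=O(\sqrt{pm\ell})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Proposition \ref{P:gauss} to each set $J$ with $t^2=6|J|\ell$ and take a union bound. Then apply it to the whole of $U$ and of $V$.

For (b), a binomial variable exceeds any $u$ that is at least six times its mean with probability at most $2^{-u}$. A union bound shows that every submatrix of $\Omega$ with $i$ rows and $j$ columns has at most $6(pij+\ell i+\ell j)$ ones. Integrate this over the level sets of $a$ and $t$. The row sums follow from Chernoff's bound.

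For (c), the rows of a spread $V$ have squared norm at most $42r\ell$. Gaussian tails therefore give $\delta|(UV^T)_{ij}|\leq1$ and $|G_{ij}|\leq3\sqrt\ell$ for all $i,j$, with probability $1-o(1)$. Condition on such $U,V$ and on these bounds for $G$. The entries of $W-p\delta UV^T$ are independent and centered, with variance at most $2p$ and magnitude at most $4\sqrt\ell$. Proposition \ref{P:bern} bounds its norm by $O(\sqrt{pm\ell}+\ell^{3/2})$. Finally, $pm\geq d\geq\ell^2$ and $\|X/m-W\|\leq1$.
\end{proof}

We next show that a $\gamma$-basis reveals $U$ up to a change of coordinates. Pad $Q$ with zero columns to width $2r$, and let $\bar Q$ be $Q$ with its entries rounded toward zero to multiples of $m^{-2}$.

\begin{lemma}\label{L:net}
There is a fixed set $\mathcal M$ of at most $e^{10r^2}$ matrices of size $2r\times r$ and norm at most $4\sqrt m$ with the following property. On the event of Lemma \ref{L:good}, every $\gamma$-basis $Q$ satisfies $\langle\bar QM,U\rangle\geq mr/8$ for some $M\in\mathcal M$.
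\end{lemma}

\begin{proof}
Let $\mathcal M$ be a $(\sqrt m/16)$-net of the ball of radius $4\sqrt m$ in the spectral norm. Comparing volumes, we can take $|\mathcal M|\leq129^{2r^2}$.

By (c), $\max\{\lambda_{r+1},1\}=O(m\sqrt{pm\ell})$. Hence $\|(I-\cP_Q)p\delta UV^T\|=O(\gamma\sqrt{pm\ell})$. Since $p\delta\sqrt n=\gamma\ell\sqrt p$, (a) gives $\|(I-\cP_Q)U\|=O(\sqrt{m/\ell})$.

The matrix $Q^\dagger U$ has norm at most $4\sqrt m$. If $M$ is its nearest point in $\mathcal M$, then
\[
\|\bar QM-U\|\leq O(1)+\sqrt m/8+O(\sqrt{m/\ell})\leq\sqrt m/4.
\]
As $\|U\|_F\geq\sqrt{mr}/2$, we obtain $\langle\bar QM,U\rangle\geq\|U\|_F(\|U\|_F-\sqrt{mr}/4)\geq mr/8$.
\end{proof}

\paragraph{Adaptive reads of a Gaussian vector.} The next lemma handles adaptivity through a pointwise comparison of densities. Write $\phi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, and $H_{JJ}$ for a principal submatrix of $H$.

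\begin{lemma}\label{L:adaptive}
Let $\Sigma\succeq I$, $\Sigma+H\succ0$, $B\succeq0$ and $|\mu|\geq1$. Suppose that every index set $J$ of size $k$ satisfies
\[
|\mu|\,\|H_{JJ}\|\leq1/4,\qquad (H_{JJ})^2\preceq B_{JJ},\qquad\tr B_{JJ}\leq\eta.
\]
Read $k$ distinct coordinates of a vector adaptively, and let $\cL$ be the likelihood ratio of the answers under $\mathcal N(0,\Sigma+H)$ and $\mathcal N(0,\Sigma)$. Under the latter law, $\E\cL^\mu\leq e^{3\mu^2\eta}$.
\end{lemma}

\begin{proof}
Put $\Gamma=\Sigma+\mu H+4\mu^2B$. We claim that every $J$ of size $k$ satisfies $\Gamma_{JJ}\succ0$ and
\begin{equation}\label{E:pointwise}
\phi_{(\Sigma+H)_{JJ}}^{\mu}\,\phi_{\Sigma_{JJ}}^{1-\mu}\leq e^{3\mu^2\eta}\phi_{\Gamma_{JJ}}.
\end{equation}
Drop the subscripts. Congruence by $\Sigma^{-1/2}$ preserves the three hypotheses, because $\Sigma^{-1}\preceq I$. So we may take $\Sigma=I$. Each eigenvalue $t$ of $H$ has $|(\mu-1)t|\leq1/2$, and therefore
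\[
0<\left(\frac\mu{1+t}+1-\mu\right)^{-1}=1+\mu t+\frac{\mu(\mu-1)t^2}{1-(\mu-1)t}\leq1+\mu t+4\mu^2t^2.
\]
Since $H^2\preceq B$, it follows that $\Gamma\succ0$ and $\mu(I+H)^{-1}+(1-\mu)I\succeq\Gamma^{-1}$. This compares the exponents in (\ref{E:pointwise}). For the determinants,
\begin{align*}
\ln\det\Gamma-\mu\ln\det(I+H)&\leq\left(\mu\tr H+4\mu^2\tr B\right)-\mu\tr H+|\mu|\tr H^2\\
&\leq5\mu^2\eta.
\end{align*}
This proves (\ref{E:pointwise}).

A sequence of answers $x\in\mathbb R^k$ determines the ordered set $J=J(x)$ of coordinates read, and $\E\cL^\mu$ is the integral over $x$ of the left side of (\ref{E:pointwise}). Integrate $\phi_{\Gamma_{JJ}}(x)$ from the last answer to the first. Each index depends only on earlier answers, so each integration leaves the density of a smaller principal submatrix of $\Gamma$. The integral is $1$.
\end{proof}

\paragraph{One column.} In Lemmas \ref{L:column} to \ref{L:stage}, $\Omega$ is fixed and satisfies (b). Write $\PP_U$ and $\E_U$ for probability and expectation over $V$ and $G$ at a fixed value of $U$. We compare $\PP_{U+\Delta}$ with $\PP_U$, where
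\begin{equation}\label{E:pair}
\Delta\in\cK,\qquad U+\Delta\in\cK.
\end{equation}

Consider one column of $W$, with support $R$, and let $v\in\mathbb R^r$ be the corresponding row of $V$. On $R$ the column equals $\delta U_Rv+g$ with $g$ standard Gaussian, so it has law $\mathcal N(0,I+\delta^2U_RU_R^T)$. Put
\[
\beta=\delta^2\|\Delta_R\|_F^2,\qquad w=\delta^2\|\Delta_Rv\|^2,\qquad\rho_k=48\delta^2(k+r)\ell.
\]
Note that $\rho_N\leq96\ell^{-3}\leq1/(8\alpha)$.

A strategy reads distinct entries in $R$ adaptively and stops after $\tau$ reads. If it makes an $(N+1)$st read, we reveal to it the whole column and $v$, so that $\tau\leq N+1$. Let $\cL_k$ be the likelihood ratio of $\PP_{U+\Delta}$ to $\PP_U$ for everything known after $k$ reads. Define the nondecreasing sequence
\[
u_0=0,\qquad u_k=\rho_k\beta\quad(1\leq k\leq N),\qquad u_{N+1}=\beta,
\]
and charge the strategy the penalty
\[
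\pi=\alpha^2\left(\ell^8u_\tau+w\,\mathbf 1_{\tau=N+1}\right).
\]

\begin{lemma}\label{L:column}
Every strategy satisfies $\E_U[\cL_\tau^\alpha e^{-\pi}]\leq1+1/m$.
\end{lemma}

\begin{proof}
We may assume $\beta>0$. Continue the strategy arbitrarily after it stops. Then $\cL_k$ is a martingale under $\PP_U$ for $0\leq k\leq\min\{N+1,|R|\}$, with $\cL_0=1$.

\emph{Moments.} Let $1\leq k\leq N$ and $Z=U+\Delta/2\in\frac32\cK$. The two covariances differ by $H=\delta^2(\Delta_RZ_R^T+Z_R\Delta_R^T)$. For $J\subset R$ of size $k$, we have $\delta^2\|Z_J\|^2\leq\rho_k$ and $\delta^2\|\Delta_J\|^2\leq\min\{\rho_k,\beta\}$. Hence $\|H_{JJ}\|\leq2\min\{\rho_k,\sqrt{u_k}\}$. The inequality $(A+A^T)^2\preceq2AA^T+2A^TA$ gives $(H_{JJ})^2\preceq B_{JJ}$ for
\[
B=2\rho_k\delta^2\Delta_R\Delta_R^T+2\delta^4Z_R\Delta_R^T\Delta_RZ_R^T,
\]
and $\tr B_{JJ}\leq4u_k$. By Lemma \ref{L:adaptive},
\begin{equation}\label{E:moments}
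\E_U\cL_k^\mu\leq e^{12\mu^2u_k}
\end{equation}
for $1\leq|\mu|\leq u_k^{-1/2}/8$, and also for $\mu=\alpha$.

For $k=N+1$, the two laws given $v$ differ by a shift of the mean, so
\begin{equation}\label{E:full}
\E_U[\cL_{N+1}^\mu\mid v]=e^{\mu(\mu-1)w/2}\leq e^{\mu^2w}\qquad(|\mu|\geq1).
\end{equation}
Here $w$ is a positive semidefinite quadratic form in $v$ with trace $\beta$. Thus $\E e^{\mu^2w}\leq e^{2\mu^2\beta}$ when $\mu^2\beta\leq1/4$. So (\ref{E:moments}) also holds for $k=N+1$ in the range $1\leq|\mu|\leq u_k^{-1/2}/8$.

Let $k_0$ be the largest $k$ with $\alpha^2u_k\leq\ell^{-6}$.

\emph{Late stopping.} If $k>k_0$, then $\alpha^2\ell^8u_k\geq\ell^2$. Use (\ref{E:moments}) with $\mu=\alpha$ when $k\leq N$, and (\ref{E:full}) when $k=N+1$. In both cases,
\begin{equation}\label{E:late}
\E_U[\cL_\tau^\alpha e^{-\pi}\mathbf 1_{\tau=k}]\leq e^{-\ell^2/2}.
\end{equation}

\emph{Early stopping.} Let $\mathcal T$ be the event that $|\ln\cL_k|\leq\ell^2\sqrt{u_k}$ for all $k\leq k_0$. Markov's inequality with $\mu=\pm u_k^{-1/2}/8$ gives $\PP_U(\mathcal T^c)\leq4me^{-\ell^2/8}\leq m^{-8}$. By Cauchy--Schwarz and (\ref{E:moments}) with $\mu=2\alpha$,
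\begin{equation}\label{E:rare}
\E_U[\cL_k^\alpha\mathbf 1_{\mathcal T^c}]\leq2m^{-4}\qquad(k\leq k_0).
\end{equation}
On $\mathcal T$, for $k\leq k_0$, the number $z=\alpha\ln\cL_k$ satisfies $|z|\leq1/2$ and $z^2\leq\alpha^2\ell^8u_k$. Therefore
\[
0\leq\cL_k^\alpha e^{-\alpha^2\ell^8u_k}\leq e^{z-z^2}\leq1+z\leq1+\alpha(\cL_k-1).
\]
Put $\Psi=1+\alpha(\cL_{\min\{\tau,k_0\}}-1)$. The last display shows that $\cL_\tau^\alpha e^{-\pi}\mathbf 1_{\tau\leq k_0}\leq\Psi$ on $\mathcal T$. Optional stopping gives $\E_U\Psi=1$, and $\Psi\geq-\alpha$ always. Hence $\E_U[\Psi\mathbf 1_{\mathcal T}]\leq1+\alpha m^{-8}$. Adding (\ref{E:late}) and (\ref{E:rare}) over at most $m+1$ values of $k$ proves the lemma.
\end{proof}

\paragraph{One stage.} We now let a decision tree move freely between the columns.

\begin{lemma}\label{L:stable}
Assume (\ref{E:pair}). Let $\cA$ be an event determined by at most $D$ adaptive reads of $W$. Then
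\[
\PP_{U+\Delta}(\cA,\ V\text{ spread})\leq\exp\left(1+\tfrac12\|\Delta\|_F^2+nr/d\right)\PP_U(\cA)^{1-1/\alpha}.
\]
\end{lemma}

\begin{proof}
Discard repeated reads and reads outside $\Omega$, and apply the revealing rule in every column. A subscript $j$ marks the quantities of column $j$. The columns are independent, so the likelihood ratio $\cL$ of the enlarged transcript is the product of the ratios of the columns. The total penalty $\Pi=\sum_j\pi_j$ is a function of this transcript.

Given the history of column $j$, let $\mathcal V_j$ be the largest conditional expectation of its payoff $\cL_\tau^\alpha e^{-\pi}$, over all ways to continue in that column alone. It is defined by backward induction. It dominates the payoff for stopping at once, and no read increases it in conditional expectation. Initially it is at most $1+1/m$, by Lemma \ref{L:column}. A read in column $j$ changes only $\mathcal V_j$, and the law of the answer depends only on the history of that column. So $\prod_j\mathcal V_j$ is a supermartingale under $\PP_U$, and
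\begin{equation}\label{E:product}
\E_U[\cL^\alpha e^{-\Pi}]\leq(1+1/m)^n\leq e.
\end{equation}

We next bound $\Pi$ when $V$ is spread. Let $a_i\leq42r\ell$ be the squared norm of row $i$ of $\Delta$. We have $\sum_j\tau_j\leq D$ and $\tau_j\leq d$, so (b) gives
\[
\Xi:=\sum_{i,j}a_i\Omega_{ij}\tau_j\leq6(pD+\ell d)\|\Delta\|_F^2+252r\ell^2D.
\]
Since $\mathbf 1_{\tau_j=N+1}\leq\delta^2\ell^4\tau_j$, the value of $u_\tau$ in column $j$ is at most $\delta^2\ell^4(\tau_j+r)\beta_j$. As $\beta_j=\delta^2\sum_ia_i\Omega_{ij}$, these values sum to at most
\[
\delta^4\ell^4\left(\Xi+2rd\|\Delta\|_F^2\right).
\]
Let $J_i=\{j:\Omega_{ij}=1,\ \tau_j=N+1\}$. Because $V$ is spread and $\delta^2d\geq1$,
\[
\sum_{j:\,\tau_j=N+1}w_j\leq\delta^2\sum_ia_i\|V_{J_i}\|^2\leq21\ell^5\delta^4\left(\Xi+rd\|\Delta\|_F^2\right).
\]
Together these give $\Pi\leq3\ell^{16}\delta^4(\Xi+rd\|\Delta\|_F^2)$. Substituting $\delta^4=\gamma^4\ell^4/d^2$,
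\begin{align*}
\Pi&\leq\gamma^4\ell^{23}\left[\left(\frac D{nd}+\frac rd\right)\|\Delta\|_F^2+\frac D{nd}\cdot\frac{nr}d\right]\\
&\leq\tfrac12\|\Delta\|_F^2+nr/d=:\Pi_0.
\end{align*}

We finish with H\"older's inequality, as is usual for R\'enyi divergences \cite{Mir}. By (\ref{E:product}),
\[
\PP_{U+\Delta}(\cA,\ \Pi\leq\Pi_0)=\E_U[\cL\,\mathbf 1_{\Pi\leq\Pi_0}\mathbf 1_\cA]\leq e^{(1+\Pi_0)/\alpha}\,\PP_U(\cA)^{1-1/\alpha}.\qedhere
\]
\end{proof}

Now let $U$ be random again. The next lemma says that a stage correlates with $U$ hardly better than a fixed guess does.

\begin{lemma}\label{L:stage}
Suppose that a decision tree makes at most $D$ reads of $W$ and returns a matrix $F$ from a finite set $\mathcal F\subset\mathbb R^{m\times r}$. Then
\[
\E\left[\mathbf 1_{U,V\text{ spread}}\exp\left(\langle F,U\rangle-\|F\|_F^2\right)\right]\leq e^{1+nr/d}\,|\mathcal F|^{1/\alpha}.
\]
\end{lemma}

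\begin{proof}
The exponent equals $\|U\|_F^2/4-\|F-U/2\|_F^2$. When $U\in\cK$ we have $U/2\in\cK$, so replacing $F$ by its nearest point in $\cK$ does not decrease the exponent. We may thus assume $\mathcal F\subset\cK$.

Let $\cA_\Delta$ be the event $F=\Delta$. Multiplying the Gaussian density of $U$ by $\exp(\langle\Delta,U\rangle-\|\Delta\|_F^2/2)$ shifts its mean to $\Delta$. The contribution of $\cA_\Delta$ to the expectation is therefore
\[
e^{-\|\Delta\|_F^2/2}\,\E\left[\mathbf 1_{U+\Delta\in\cK}\,\PP_{U+\Delta}(\cA_\Delta,\ V\text{ spread})\right].
\]
By Lemma \ref{L:stable}, this is at most $e^{1+nr/d}\,\E[\PP_U(\cA_\Delta)^{1-1/\alpha}]$. For each $U$, the numbers $\PP_U(\cA_\Delta)$ sum to $1$. By concavity, their $(1-1/\alpha)$th powers sum to at most $|\mathcal F|^{1/\alpha}$.
\end{proof}

It remains to add up the stages.

\begin{proof}[Proof of Theorem \ref{T:lower}]
Put $S'=S+r^2+nr/d$ and $h=\lceil S'\ell\rceil$. The hypotheses give $2\leq S'\leq3mr/\ell$. Condition on the random choices of the algorithm and on an $\Omega$ that satisfies (b). This fixes a program.

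From each of its states, run the program until it has made $D$ reads or $h$ writes, or has halted. This is a decision tree on the entries of $W$. Let it return the $m\times2r$ matrix of the entries that it writes, rounded as in $\bar Q$, with zeros elsewhere. It returns zero if it meets an inadmissible input entry, writes a position twice, or writes a value outside $[-2,2]$. There are at most $m^{5h}$ possible results.

For each state and each $M\in\mathcal M$, let $F$ be this result multiplied on the right by $2^{-11}M$. In Lemma \ref{L:stage} we then have $|\mathcal F|^{1/\alpha}\leq e^{5h/\ell}\leq e^{10S'}$. Apply Markov's inequality and a union bound over the at most $2^Se^{10r^2}$ pairs. With probability at least $0.9$, either one of $U,V$ is not spread, or
\begin{equation}\label{E:allstages}
\langle F,U\rangle-\|F\|_F^2\leq25S'\quad\text{for every state and every }M\in\mathcal M.
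\end{equation}
The event of Lemma \ref{L:good} has probability $1-o(1)$, and on it the algorithm succeeds with probability at least $2/3$. So there is an outcome in which that event holds, (\ref{E:allstages}) holds, and the output $Q$ is a $\gamma$-basis.

Cut this execution into consecutive stages of the above form. Their number is at most $T/D+2mr/h+1$. Their results $\bar Q_k$ have disjoint supports and sum to $\bar Q$. With $M$ from Lemma \ref{L:net},
\[
\sum_k\langle\bar Q_kM,U\rangle\geq\frac{mr}8,\qquad\sum_k\|\bar Q_kM\|_F^2\leq16m\|Q\|_F^2\leq128mr.
\]
Summing (\ref{E:allstages}) over the stages gives
\[
2^{-15}mr\leq25S'\left(\frac TD+\frac{2mr}h+1\right)\leq\frac{25S'T}D+\frac{125mr}\ell.
\]
Hence $T\geq2^{-21}Dmr/S'$ for large $m$, which implies the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{T:power}}\label{S:p2}

The error analysis follows \cite{HMT}. We add two elementary lemmas so that memory can be counted in bits.

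\begin{proposition}[{\cite[Proposition 8.6]{HMT}}]\label{P:power}
For an orthogonal projector $\cP$ and an integer $q\geq0$, we have $\|\cP X\|^{2q+1}\leq\|\cP(XX^T)^qX\|$.
\end{proposition}

\begin{lemma}\label{L:seed}
There is a random integer $n\times r$ matrix $A_1$, with entries of size $O(r\ell)$ computable in $\tilde O(1)$ time from $\tilde O(r)$ stored bits, with the following property. For each $n\times r$ matrix $V_1$ with orthonormal columns, $\|(V_1^TA_1)^{-1}\|\leq4\sqrt r$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
The columns are independent. Each is a combination of $O(\ell)$ independent sign vectors with $4$-wise independent entries, with independent coefficients uniform in $\{1,\dots,200r\}$.

Fix a unit vector $y$. By the Paley--Zygmund inequality, each sign vector has inner product at least $1/2$ in magnitude with $y$, with probability at least $3/16$. So one of them does, except with probability $1/(200r)$. At most one value of its coefficient makes the inner product of $y$ with the column smaller than $1/4$ in magnitude.

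Each column of $V_1^TA_1$ is therefore at distance at least $1/4$ from the span of the others, except with probability $1/(100r)$. The reciprocals of these distances are the row norms of the inverse.
\end{proof}

\begin{lemma}\label{L:orth}
Let $Y$ have at most $m$ rows and $r$ columns, with fixed-point entries of $\tilde O(1)$ bits. From $K=Y^TY$, in $\tilde O(r^3)$ time and $\tilde O(r^2)$ bits, one can compute a matrix $M$ with $\tilde O(1)$-bit entries such that $Q=YM$ has singular values in $[1/2,2]$ and $\|(I-\cP_Q)Y\|\leq2$.
\end{lemma}

\begin{proof}
A symmetric eigensolver working with $\tilde O(1)$ bits gives a matrix $O$ and numbers $\xi_i$ such that $\|O^TO-I\|$ and $\|O^TKO-{\rm diag}(\xi)\|$ are at most $m^{-2}$. Let $O_1$ contain the columns with $\xi_i>1$, and $O_2$ the others. Form $M$ by scaling the columns of $O_1$ by $\xi_i^{-1/2}$, rounded to relative error $m^{-2}$. Then $\|Q^TQ-I\|=O(m^{-2})$, and $\|(I-\cP_Q)Y\|\leq\|YO_2\|\|O^{-1}\|\leq2$.
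\end{proof}

\begin{proof}[Proof of Theorem \ref{T:power}]
Let $V_1$ contain the leading $r$ right singular vectors of $X$. Put $\tilde X=(XX^T)^qX$ and $C=(V_1^TA_1)^{-1}V_1^T$. Since $V_1^T(I-A_1C)=0$,
\[
\|\tilde X-Y_1C\|=\|\tilde X(I-A_1C)\|\leq\lambda_{r+1}^{2q+1}(1+\|A_1\|\|C\|).
\]
By Lemmas \ref{L:seed} and \ref{L:orth},
\[
\|(I-\cP_Q)\tilde X\|\leq2\|C\|+\|\tilde X-Y_1C\|\leq m^{O(1)}\max\{\lambda_{r+1},1\}^{2q+1}.
\]
Proposition \ref{P:power} gives (\ref{E:task}) with $\gamma=1+\epsilon$, for some $q=O(\ell)$.

The products in (\ref{E:core}) are computed exactly, and their entries have $\tilde O(1)$ bits. There are $\lceil r/b\rceil$ batches of $O(q)$ passes each. We store $K$, $M$, the seed of $A_1$, one row of $X$ and $O(1)$ blocks of size $n\times b$. The multiplications by $X$ and $X^T$ take $\tilde O((\nnz(X)+m)r)$ time, and the rest takes $\tilde O(nr^2)$.
\end{proof}

This proof applies to any matrix with at most $m$ rows and columns and integer entries of size $m^{O(1)}$, padded with zero columns if it has fewer than $r$.

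\subsection{Proof of Theorem \ref{T:tight}}\label{S:p3}

We need two facts about random sign matrices.

\begin{proposition}[\cite{CW09}]\label{P:sign}
Let $Y$ be a fixed matrix and $y$ a fixed vector. A random sign matrix $\Phi_1$ with $O(r)$ columns satisfies $\|Y-\cP_{Y\Phi_1}Y\|_F\leq2\|Y-[Y]_r\|_F$ with probability at least $0.99$. A random sign matrix $\Phi_2$ with $k=O(\ell)$ columns satisfies $\frac12\|y\|^2\leq\|y^T\Phi_2\|^2/k\leq2\|y\|^2$ with probability at least $1-m^{-2}$.
\end{proposition}

The next lemma carries out ridge leverage sampling \cite{CMM} in small memory.

\begin{lemma}\label{L:sample}
Let $Y$ have at most $m$ rows and columns and integer entries of size $m^{O(1)}$. Let $s\geq r$ and $\nu=\|Y-[Y]_r\|_F^2/s$. Two passes and $\tilde O(s+r^2)$ bits suffice to select $O(s\ell)$ rows of $Y$, with integer weights at most $\sqrt m$, such that with probability at least $0.95$ the weighted sample $Y'$ satisfies
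\[
\tfrac12Y^TY-\nu I\preceq Y'^TY'\preceq\tfrac32Y^TY+\nu I,\qquad\|Y'-[Y']_r\|_F^2\leq100s\nu.
\]
\end{lemma}

\begin{proof}
Put $\cP=\cP_{Y\Phi_1}$ and $E=(I-\cP)Y$. The first pass accumulates the Gram matrix of $Y[\Phi_1,\Phi_2]$ exactly. In the second pass, this matrix and row $i$ of $Y[\Phi_1,\Phi_2]$ determine
\[
t_i=\cP_{ii}+16s\,\|e_i^TE\Phi_2\|^2/\|E\Phi_2\|_F^2,
\]
where $0/0=0$. These numbers sum to $O(s)$. With $y_i=Y^Te_i$, the choice $z=\cP e_i$ and Proposition \ref{P:sign} give
\begin{align*}
y_i^T(Y^TY+\nu I)^{-1}y_i&=\min_z\left(\|z\|^2+\|y_i-Y^Tz\|^2/\nu\right)\\
&\leq\cP_{ii}+\|e_i^TE\|^2/\nu\leq t_i.
\end{align*}
If $\nu=0$, then $E=0$, and the left side equals $\cP_{ii}$ with the inverse taken on the row space of $Y$.

Let $p_i$ be $\min\{1,C_0\ell t_i+1/m\}$ rounded up to a power of $1/4$, where $C_0$ is a large constant. Keep row $i$ independently with probability $p_i$ and weight $p_i^{-1/2}$. By Chernoff's bound, $O(s\ell)$ rows are kept with probability $1-o(1)$; otherwise we abort.

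After congruence by $(Y^TY+\nu I)^{-1/2}$, the matrix $Y'^TY'-Y^TY$ is a sum as in Proposition \ref{P:bern}, with $\kappa,\sigma^2\leq1/(C_0\ell)$. Its norm is at most $1/2$ with probability $1-o(1)$, which gives the first claim. The second is Markov's inequality for the sampled rows of $Y-[Y]_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:tight}]
\emph{Upper bound.} Let $C_1$ be a large constant. If $\gamma^2\leq C_1$, use Theorem \ref{T:power} with the largest $b\leq r$ that fits in memory. Otherwise put
\[
s=\max\{r,\lceil C_1n/\gamma^2\rceil\}\leq n,\qquad\zeta=(n/s)\max\{\lambda_{r+1},1\}^2.
\]
Apply Lemma \ref{L:sample} to $X^T$ to obtain $X'^T$, and then to $X'$ to obtain $X''$. This gives
\begin{align}
\tfrac12XX^T-\zeta I&\preceq X'X'^T\preceq\tfrac32XX^T+\zeta I,\label{E:cols}\\
\tfrac12X'^TX'-100\zeta I&\preceq X''^TX''\preceq\tfrac32X'^TX'+100\zeta I.\label{E:rows}
\end{align}
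The right inequalities imply $\lambda_{r+1}(X'')^2=O(\zeta)$. Let $Z$ be the $2$-basis of $X''^T$ from Theorem \ref{T:power}. Then $\|X''(I-\cP_Z)\|^2=O(\zeta)$, and (\ref{E:rows}) gives $\|X'(I-\cP_Z)\|^2=O(\zeta)$. Let $Q$ come from Lemma \ref{L:orth} applied to $X'Z$. Then
\[
\|(I-\cP_Q)X'\|\leq\|X'(I-\cP_Z)\|+\|(I-\cP_Q)X'Z\|\|Z^\dagger\|=O(\sqrt\zeta).
\]
By (\ref{E:cols}), $\|(I-\cP_Q)X\|^2=O(\zeta)$. This is (\ref{E:task}) when $C_1$ is large. The total probability of failure is at most $0.11$.

Sampling takes $O(mn)$ reads. We store only the sampled indices and weights, the seed, and matrices of order at most $r$. Each of $X''$, $Z$, $X'^TX'$ and their transposes can then be applied to $b$ vectors with $\tilde O(ms)$ reads and $\tilde O(sb+r^2)$ bits. The two Gram matrices and $Q$ need $O(r/b)$ such batches. With the largest $b\leq r$ that fits, the number of reads is
\[
\tilde O\left(mn+\frac{ms^2r}S\right)=\tilde O\left(mn+\frac{mn^2r}{\gamma^4S}+\frac{mr^3}S\right).
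\]
The last term is at most $mn$, since $S\geq r^2$.

\emph{Lower bound.} Let $X=m^2e_ie_j^T$ with $(i,j)$ uniform. A $\gamma$-basis must have $\|\cP_Qe_i\|^2\geq3/4$, and a fixed $Q$ does so for at most $8r/3$ indices $i$. A program with at most $mn/10$ reads behaves as on the zero matrix with probability at least $9/10$. It therefore succeeds with probability at most $1/10+8/15<2/3$. Hence $T>mn/10$.

If $n\geq\gamma^4r\ell^{24}$ and $S\leq mr/\ell$, Theorem \ref{T:lower} with $d=n$ gives the second term of (\ref{E:main}), because $S+r^2+r\leq3S$. If either condition fails, that term is at most $\ell^{24}mn$, again because $S\geq r^2$.
\end{proof}

\subsection{Proof of Theorem \ref{T:time}}\label{S:p4}

\begin{proof}
In (i) we have $S+r^2+nr/d=\tilde O(n)$, so Theorem \ref{T:lower} gives $T=\tilde\Omega(ndr)$. It applies to sparse storage formats because the positions of the nonzero entries are given for free. Theorem \ref{T:power} with $b=1$ gives the matching time.

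In (ii) take $r=\lceil n^{1/(2a+2)}\rceil$ and any $d$ with $r^{a+1}\leq d\leq n$. The hypotheses of Theorem \ref{T:lower} hold for large $n$, and $S+r^2+nr/d\leq nr^{1-\epsilon+o(1)}$. Thus $T\geq nd\,r^{\epsilon-o(1)}$, whereas the proposed running time is at most $nd\,r^{o(1)}$.
\end{proof}

\section{Conclusion}

We have determined, up to logarithmic factors, how reads, memory and accuracy trade off in spectral low-rank approximation. The BRP power scheme, evaluated in batches and combined with sampling, is optimal among all algorithms in the range of Theorem \ref{T:tight}. With small memory, the spectral norm is provably harder than the Frobenius norm, and input-sparsity time is impossible.

The results have three limits. They do not settle Woodruff's question for algorithms that can hold the whole output in memory. The lower bound uses the bounded condition number of the basis, and does not cover arbitrarily ill-conditioned factors. For $S$ below $n/\gamma^2+r^2$, Theorem \ref{T:lower} still holds, but we have no matching algorithm. The powers of the logarithm have not been optimized.

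\end{document}
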